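\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Critical Smoothing Levels in the Central Limit Theorem\\ for Smoothed Quantiles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed quantile estimators $\hat q(z,h)$ of Maanan, Dermoune and El Ghini pass from sample quantiles at $h=0$ to the sample mean as $h\to\infty$. Their central limit theorem was proved for fixed $(z,h)$ and a continuous positive density. For every distribution with finite variance and every sequence of smoothing ranges $[h_n,H_n]$, we give necessary and sufficient conditions for that theorem to hold for the whole process in $z$, in $L^1$ and uniformly over the range. No density is assumed.

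Every fixed $h>0$ is valid for every such distribution. When $h$ varies with $n$, sharp critical levels appear. On compact sets of $z$, integer-valued data require exactly $h_n\gg n^{-1/2}$, together with $H_n\ll n^{1/2}$ if the mean is an atom. The theorem holds for all $\beta$-H\"older densities if and only if $\liminf n^{\beta/(2\beta+2)}h_n>0$. The proofs rest on an asymptotically exact formula for the Bahadur remainder, which also gives the limit law of its norm when $\sqrt n\,h_n$ converges.
\end{abstract}

\section{Introduction}

Since \citet{Huber}, losses that combine an absolute and a quadratic part have served as a compromise between the median and the mean. These two estimators differ in efficiency, and they also differ in what their limit theory requires. The sample mean is asymptotically normal as soon as the variance is finite. A sample quantile may fail to be so where the distribution function is flat or has a jump \citep{Smirnov}.

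Let $Y_1,\dots,Y_n$ be independent copies of a nonconstant variable $Y$ with law $\mu$, distribution function $F$, mean $m$ and finite variance. Write $\hat\mu$, $\hat F$ and $\bar Y$ for the empirical counterparts. \citet{MDE} study the minimiser $\hat q(z,h)$ of
\begin{equation}\label{eq:loss}
q\longmapsto \frac1n\sum_{i=1}^n\Big\{|Y_i-q|-z(Y_i-q)+\frac h2(Y_i-q)^2\Big\}.
\end{equation}
Let $q=q(z,h)$ be the population minimiser. Their Theorem~1 states that, if $(z,h)$ is fixed and $Y$ has a continuous positive density $f$, then
\begin{equation}\label{eq:source}
\sqrt n\,\{\hat q(z,h)-q\}\xrightarrow{d}
\mathcal N\Big(0,\frac{\Var(hY-2\one\{Y\le q\})}{(2f(q)+h)^2}\Big).
\end{equation}

For $h>0$ this variance stays finite when $f(q)=0$, which suggests that smoothing can replace the density assumption. For instance, let $Y=\pm1$ with equal probabilities. The sample median is not asymptotically normal, whereas
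\[
\hat q(0,h)=\max\big\{-1,\ \min\{1,(1+1/h)\bar Y\}\big\}
\]
satisfies \eqref{eq:source} with $f(0)=0$. Along a sequence $h_n$, the normal approximation remains correct exactly when $\sqrt n\,h_n\to\infty$.

Too much smoothing can also invalidate the formula. If $Y$ is uniform on $\{-1,0,1\}$, then $\hat q(0,h_n)=0$ with probability tending to one when $h_n\ll\sqrt n$. This agrees with \eqref{eq:source} for $f(0)=\infty$. When $h_n\gg\sqrt n$, the estimator is instead equivalent to $\bar Y$.

This leads to our question. For an arbitrary distribution, which smoothing levels make \eqref{eq:source} valid for the family as a whole?

\section{The Family of Estimators without a Density}

We take $z\in(-1,1)$ and $h\ge0$, and allow any real $z$ when $h>0$. Minimisers are always the smallest ones. Put
\[
Z_h(x)=1-2F(x)+h(m-x),\qquad \hat Z_h(x)=1-2\hat F(x)+h(\bar Y-x).
\]
These functions are nonincreasing and right-continuous, and the right derivative of \eqref{eq:loss} is $z-\hat Z_h(q)$. Hence
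\begin{equation}\label{eq:switch}
q(z,h)\le x\iff Z_h(x)\le z,\qquad
\hat q(z,h)\le x\iff \hat Z_h(x)\le z .
\end{equation}
For fixed $x$, the pairs $(Z_h(x),h)$ form the straight line of parameters with target $x$ described by \citet{MDE}.

Let $D$ be the set of points at which $F$ has a finite derivative. Set $f=F'$ on $D$ and $f=+\infty$ elsewhere. The complement of $D$ is Lebesgue-null, and the restriction of $\mu$ to $D$ is $f(x)\,dx$ \citep[Chapter~7]{Rudin}. Define
\[
D_+=\{x:0<f(x)<\infty\},\qquad N=\{x: f(x)=0,\ 0<F(x)<1\}.
\]
We call $N$ the \emph{flat set}. It contains the \emph{gaps} of $\mu$, that is, the bounded components of the complement of its support. It can have positive measure even when there are no gaps. The Lebesgue measure of a set $C$ is written $|C|$.

Mixtures of absolute and squared loss have a long history in regression \citep{DJ}. For the present family, \citet{MDE2} add plug-in versions of \eqref{eq:source}, and \citet{MDEO} add Huber and bisquare versions. Both papers keep $h$ fixed and assume a continuous density that is positive at the target. For one fixed convex loss, \citet{Ferger} characterises the possible limit laws, following \citet{Smirnov}.

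At the process level, \citet{ZH} treat quantiles and expectiles of irregular distributions in a topology based on epigraphs and hypographs. The closest result to ours concerns $h=0$. \citet{BK} prove that the quantile process converges in distribution in $L^1(0,1)$ if and only if $F^{-1}$ is locally absolutely continuous and $\int\sqrt{F(1-F)}<\infty$. Their first condition is equivalent to $|N|=0$. We determine how much smoothing is needed when it fails.

\section{Main Contributions}

Assuming only a finite variance, we prove the following.
\begin{itemize}
\item[i)] At every target $x\in D$ with $0<F(x)<1$, we characterise the sequences $h_n$ for which the standardised form of \eqref{eq:source} holds (Theorem~\ref{thm:line}). This contains the theorem of \citet{MDE}.
\item[ii)] Our main result is a necessary and sufficient condition for the functional form of \eqref{eq:source}, uniformly over $h\in[h_n,H_n]$ (Theorem~\ref{thm:main}). There are exactly three obstructions: the flat set, an atom at the mean, and the tails.
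\item[iii)] For fixed $h>0$ there is no obstruction, and the process converges in every $L^p(-1,1)$ with $1\le p<\infty$ (Corollary~\ref{cor:Lp}).
\item[iv)] The lower critical level is $n^{-1/2}$ for gaps and $n^{-\beta/(2\beta+2)}$ for the class of $\beta$-H\"older densities. No sequence tending to zero works for all continuous densities (Corollary~\ref{cor:levels}).
\item[v)] We find the limit law of the norm of the remainder at the level $n^{-1/2}$, and we justify the bootstrap throughout the valid range (Corollaries~\ref{cor:window} and~\ref{cor:boot}).
\end{itemize}

Section~\ref{sec:cons} gives the basic identities and consistency. Section~\ref{sec:normal} proves the limit theorems. Section~\ref{sec:levels} computes the critical levels, Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:concl} concludes.

\section{Consistency}\label{sec:cons}

By \eqref{eq:switch}, the image of Lebesgue measure under $z\mapsto q(z,h)$ is $2\mu+h\,dx$. If $q(z,h)=x\in D$, then $z=Z_h(x)$, because $Z_h$ is continuous at $x$. Conversely, $q(Z_h(x),h)=x$ whenever $x\in D$ and $2f(x)+h>0$. For Borel $C\subset D$ and $\phi\ge0$ we therefore have
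\begin{equation}\label{eq:cv}
\int\phi(z)\one\{q(z,h)\in C\}\,dz=\int_C\phi(Z_h(x))\,(2f(x)+h)\,dx .
\end{equation}
Since $\{x:z<Z_h(x)\le z'\}=[q(z',h),q(z,h))$, this gives, for $h>0$ and $z<z'$,
\begin{equation}\label{eq:ac}
q(z,h)-q(z',h)=\int_z^{z'}\frac{du}{2f(q(u,h))+h}.
\end{equation}
In particular, $q(\cdot,h)$ is Lipschitz with constant $1/h$.

As $\hat Z_h=Z_h+h(\bar Y-m)-2(\hat F-F)$, the estimator lies between the two values $q(z-h(\bar Y-m)\pm2\|\hat F-F\|_\infty,h)$. Thus
\begin{equation}\label{eq:shift}
\big|\hat q(z,h)-q(z-h(\bar Y-m),h)\big|\le 2\|\hat F-F\|_\infty/h .
\end{equation}
It follows that $|\hat q-q|\le|\bar Y-m|+2\|\hat F-F\|_\infty/h$. The family is therefore consistent, uniformly in $z$ and $h\ge h_n$, whenever $\sqrt n\,h_n\to\infty$.

We shall also need to locate the targets. For $\eta>0$, let $I_\eta=\{x:\eta\le F(x)\le1-\eta\}$, which is bounded. Considering $x\le m$ and $x\ge m$ separately shows that, for every $h\ge0$,
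\begin{equation}\label{eq:loc}
|Z_h(x)|\le c<1\ \Longrightarrow\ x\in I_\eta,\qquad \eta=\min\{(1-c)/2,\,F(m),\,1-F(m)\}>0.
\end{equation}

\section{Asymptotic Normality}\label{sec:normal}

\paragraph{Regularity assumptions.}
Our only assumption is $0<\Var(Y)<\infty$. Set
\[
W_n=\sqrt n(\hat F-F),\quad S_n=\sqrt n(\bar Y-m),\quad
\xi_n(x,h)=hS_n-2W_n(x)=\sqrt n\{\hat Z_h(x)-Z_h(x)\}.
\]
The indicators of half-lines, together with the identity function, form a Donsker class. We use the almost sure representation theorem \citep[Theorem~1.10.4]{VW}, in the manner of \citet{Vervaat}. It places the samples of all sizes on one complete probability space so that, on an event $\Omega_0$ of probability one,
\begin{equation}\label{eq:as}
\|W_n-W\|_\infty\to0,\qquad S_n\to S,\qquad W=\mathbb B\circ F.
\end{equation}
Here $\mathbb B$ is a continuous Brownian bridge, and $(W,S)$ is centred Gaussian with the covariance of $(\one\{Y\le\cdot\},Y)$. On $\Omega_0$, the quantity $M=\sup_n(2\|W_n\|_\infty+|S_n|)$ is finite and $|\xi_n(x,h)|\le(1+h)M$. Every argument below also applies along subsequences.

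The Gaussian variable $\xi(x,h)=hS-2W(x)$ has variance
\[
B(x,h)=4F(x)(1-F(x))-4h\Cov(Y,\one\{Y\le x\})+h^2\Var(Y),
\]
and the covariance in this formula is nonpositive. With $q=q(z,h)$, define
\[
X_n(z,h)=\sqrt n\{\hat q(z,h)-q\},\qquad
L_n(z,h)=\frac{\xi_n(q,h)}{2f(q)+h},\qquad
X(z,h)=\frac{\xi(q,h)}{2f(q)+h}.
\]
So $X$ is the Gaussian field with the variance in \eqref{eq:source}, and $R_n=X_n-L_n$ is the Bahadur remainder. Both $L_n$ and $X$ vanish where $f(q)=\infty$. By \eqref{eq:cv}, the denominator is zero only for $h=0$ and a null set of $z$.

We write $\|\cdot\|_K$ for the norm of $L^1(K,dz)$. For compact $K\subset(-1,1)$, the set $\{x:Z_h(x)\in K\}$ lies in a fixed $I_\eta$ and has measure at most $2/h$. Hence \eqref{eq:cv} gives
\begin{equation}\label{eq:LX}
\sup_{h\ge0}\|L_n(\cdot,h)-X(\cdot,h)\|_K\le2|S_n-S|+2|I_\eta|\,\|W_n-W\|_\infty\to0 .
\end{equation}

\paragraph{Linear representation at one target.}
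We invert the monotone score, as \citet{Smirnov} and \citet{Huber} do for a fixed loss. For $x\in D_+\cup N$, let
\[
d_n(x,h)=\hat q(Z_h(x),h)-x,\qquad
\theta_n(x,h)=\big|(2f(x)+h)\sqrt n\,d_n(x,h)-\xi_n(x,h)\big| .
\]
By \eqref{eq:switch}, for every real $y$,
\begin{equation}\label{eq:inv}
d_n(x,h)\le y\iff \sqrt n\,\big\{2\hat F(x+y)-2\hat F(x)+hy\big\}\ge\xi_n(x,h).
\end{equation}
Taking $y=0$ shows that $d_n\xi_n\ge0$. Since $\hat F$ is nondecreasing, \eqref{eq:inv} also gives $h\sqrt n|d_n|\le|\xi_n|$. Consequently
\begin{equation}\label{eq:theta}
\theta_n=|\xi_n|-h\sqrt n\,|d_n|\in[0,|\xi_n|]\qquad\text{on }N.
\end{equation}
For a sequence $h_n\in[0,\infty)$, put
\[
r_n=\frac1{h_n\sqrt n}\in(0,\infty],\qquad
\Lambda_n(x,t)=\sqrt n\;\PP(|Y-x|\le t\,r_n).
\]
If $x\in N$ and $\liminf h_n>0$, then $\Lambda_n(x,t)\to0$ automatically, because $F'(x)=0$.

\begin{theorem}[Central Limit Theorem along a Line]\label{thm:line}
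Let $x\in D_+\cup N$, and let $h_n\ge0$ be arbitrary. The following are equivalent:
\begin{itemize}
\item[(a)] $\sup_{h\ge h_n}\theta_n(x,h)\to0$ everywhere on $\Omega_0$;
\item[(b)] $\theta_n(x,h_n)\to0$ in probability;
\item[(c)] $(2f(x)+h_n)\sqrt n\,d_n(x,h_n)/\sqrt{B(x,h_n)}\xrightarrow{d}\mathcal N(0,1)$;
\item[(d)] either $f(x)>0$, or $\Lambda_n(x,t)\to0$ for every $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Also (b) implies (c), because $|\xi_n-\xi|=o(1+h)$ uniformly in $h$, while $B(x,h)/(1+h)^2$ is bounded away from zero.

\emph{(d) implies (a) when $f(x)>0$.} By \eqref{eq:as},
\[
\sqrt n\{\hat F(x+t/\sqrt n)-\hat F(x)\}=f(x)t+o(1)
\]
uniformly for bounded $t$. For $\varepsilon>0$, the numbers $t_\pm=(\xi_n(x,h)\pm\varepsilon)/(2f(x)+h)$ are bounded uniformly in $n$ and $h$. Apply \eqref{eq:inv} with $y=t_\pm/\sqrt n$. For large $n$ we get $t_-<\sqrt n\,d_n\le t_+$ for all $h\ge0$, so $\sup_h\theta_n\le\varepsilon$.

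\emph{Two facts for $x\in N$.} Let $h>0$ and $0<\theta<|\xi_n|$. Set $y=\sgn(\xi_n)(|\xi_n|-\theta)/(h\sqrt n)$, and let $J_\theta$ be the left-open, right-closed interval with endpoints $x$ and $x+y$. Then \eqref{eq:inv} and \eqref{eq:theta} give
\begin{equation}\label{eq:imp}
2\sqrt n\,\hat\mu(J_\theta)>\theta\ \Rightarrow\ \theta_n\ge\theta,
\qquad
2\sqrt n\,\hat\mu(J_\theta)<\theta\ \Rightarrow\ \theta_n\le\theta .
\end{equation}
Next, on $\Omega_0$ and for any intervals $J_n$,
\begin{equation}\label{eq:comp}
\sqrt n\,\mu(J_n)\to0\iff\sqrt n\,\hat\mu(J_n)\to0 .
\end{equation}
Indeed, either side implies $\mu(J_n)\to0$. The difference of the two quantities is an increment of $W_n$, which then tends to zero by \eqref{eq:as} and the uniform continuity of $\mathbb B$.

\emph{(d) implies (a) when $x\in N$.} Here $h_n>0$ for large $n$. For $h\ge h_n$, every $J_\theta$ lies in $J_n=\{u:|u-x|\le2M\max(r_n,n^{-1/2})\}$. By \eqref{eq:theta} and \eqref{eq:imp}, $\theta_n\le2\sqrt n\,\hat\mu(J_n)$. Condition (d) and $f(x)=0$ give $\sqrt n\,\mu(J_n)\to0$, and \eqref{eq:comp} yields (a).

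\emph{(c) implies (d).} Let $x\in N$. It suffices to consider subsequences along which $h_n\to0$. Then $\xi_n(x,h_n)\to-2W(x)$, a nondegenerate normal variable. By (c) and \eqref{eq:theta}, the variables $|\xi_n|-\theta_n$ and $|\xi_n|$ have the same limit law. Therefore
\[
\EE\big[e^{-|\xi_n|}(e^{\theta_n}-1)\big]\to0 .
\]
So $\theta_n\to0$ in probability, and almost surely along a further subsequence. In particular $h_n>0$ eventually, since $\theta_n=|\xi_n|$ when $h_n=0$.

Given $t>0$, choose an outcome in $\Omega_0$ for which $\theta_n\to0$ and $-2W(x)>t+1$. For each $\theta\in(0,1)$, \eqref{eq:imp} gives $2\sqrt n\,\hat\mu((x,x+tr_n])\le\theta$ eventually. By \eqref{eq:comp}, the deterministic sequence $\sqrt n\,\mu((x,x+tr_n])$ tends to zero. An outcome with $2W(x)>t+1$ treats $(x-tr_n,x]$ in the same way. As $t$ is arbitrary, (d) follows.
\end{proof}

Taking $h_n$ constant and $f(x)>0$ recovers \eqref{eq:source}.

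\paragraph{The exact size of the remainder.}
The area between two monotone curves equals the area between their inverses. This classical identity, used for instance by \citet{BGM}, lets us pass from single targets to the process by the argument of \citet{Scheffe}.

Call $w:\mathbb R\to[0,1]$ a \emph{weight} if it is Lipschitz and has compact support in $(-1,1)$. Define
\[
N_h=\{z:q(z,h)\in N\},\qquad T_n(h)=\int_Nw(Z_h(x))\,\theta_n(x,h)\,dx .
\]

\begin{proposition}[Remainder at Bounded Smoothing Levels]\label{prop:rem}
Let $w$ be a weight and let $\kappa<\infty$. On $\Omega_0$, uniformly in $h\in[0,\kappa]$,
\begin{align}
\int_{N_h}w\,|R_n|\,dz&=T_n(h)\,\one\{h>0\},\label{eq:in}\\
\int_{N_h^c}w\,|R_n|\,dz&=\int_{N_h^c}w\,(|X_n|-|L_n|)\,dz+o(1)=T_n(h)+o(1).\label{eq:out}
\end{align}
\end{proposition}

\begin{proof}
Identity \eqref{eq:in} is \eqref{eq:cv} with $C=N$. Next, by \eqref{eq:switch},
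\[
|\hat q(z,h)-q(z,h)|=\int\big|\one\{\hat Z_h(x)\le z\}-\one\{Z_h(x)\le z\}\big|\,dx .
\]
Fubini's theorem gives
\begin{equation}\label{eq:area}
\int w\,|X_n|\,dz=\sqrt n\int\Big|\int_{Z_h(x)}^{\hat Z_h(x)}w(z)\,dz\Big|\,dx
=\int w(Z_h(x))\,|\xi_n(x,h)|\,dx+O(n^{-1/2}).
\end{equation}
For the last equality, note that $|\hat Z_h-Z_h|\le(1+\kappa)M/\sqrt n$ and that $w$ is Lipschitz. By \eqref{eq:loc}, both integrands in $x$ vanish outside a fixed $I_\eta$ for large $n$.

Almost every point of $I_\eta$ belongs to $D_+\cup N$, and \eqref{eq:cv} gives
\[
\int_{N_h}w\,|X_n|\,dz=\int_Nw(Z_h)\,h\sqrt n\,|d_n|\,dx,\qquad
\int_{N_h^c}w\,|L_n|\,dz=\int_{D_+}w(Z_h)\,|\xi_n|\,dx .
\]
Subtracting both from \eqref{eq:area} and using \eqref{eq:theta} proves the second equality in \eqref{eq:out}.

Since $X_nL_n\ge0$ almost everywhere, we have $|R_n|=|X_n|-|L_n|+2(|L_n|-|X_n|)_+$. By \eqref{eq:cv},
\[
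\int_{N_h^c}w\,(|L_n|-|X_n|)_+\,dz\le\int_{D_+\cap I_\eta}\min\{\theta_n(x,h),(1+\kappa)M\}\,dx .
\]
By Theorem~\ref{thm:line}(a) with $h_n=0$ and dominated convergence, the right side tends to zero along every sequence of values of $h$. This proves the first equality.
\end{proof}

\paragraph{Large smoothing levels.}
Let $A=[1-2F(m),\,1-2F(m-))$. This interval has length $2\PP(Y=m)$, and its closure lies in $(-1,1)$. On $A$ we have $q=m$ and $L_n=X=0$. Put
\[
X_n^\circ(z,h)=S_n\int_0^1\one_{A^c}\big(z-thS_n/\sqrt n\big)\,dt .
\]

\begin{proposition}[Remainder at Large Smoothing Levels]\label{prop:large}
For $h>0$, both $\|X_n-X_n^\circ\|_{(-1,1)}$ and $\|L_n-S_n\one_{A^c}\|_{(-1,1)}$ are at most
\[
2M\Big\{\frac1h+\mu\Big(\Big\{y:0<|y-m|\le\frac2h+\frac M{\sqrt n}\Big\}\Big)\Big\}.
\]
Moreover, with $\Delta_n(h)=|S_n|\min\{h|S_n|/\sqrt n,\,|A|\}$,
\[
\tfrac12\Delta_n(h)\le\|X_n^\circ\|_A\le\|X_n^\circ-S_n\one_{A^c}\|_{(-1,1)}\le2\Delta_n(h).
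\]
\end{proposition}

\begin{proof}
Let $a(z)=h/(2f(q(z,h))+h)$, so that $0\le a\le\one_{A^c}$. By \eqref{eq:ac}, \eqref{eq:shift} and the definition of $L_n$,
\[
\Big|X_n(z,h)-S_n\int_0^1a\big(z-thS_n/\sqrt n\big)\,dt\Big|\le\frac Mh,
\qquad |L_n(z,h)-S_na(z)|\le\frac Mh .
\]
The image of the measure $(1-a(z))\,dz$ under $q(\cdot,h)$ is $2\mu$. The set $\{z:q(z,h)=m\}$ equals $A$ up to one point, and \eqref{eq:switch} gives $h|q(z,h)-m|\le1+|z|$. Hence
\[
\int_{-c}^c(\one_{A^c}-a)\,dz\le2\mu\big(\{y:0<|y-m|\le(1+c)/h\}\big).
\]
Taking $c=1+hM/\sqrt n$ proves the first assertion. The second follows from the identity $|A\setminus(A+b)|=\min(|b|,|A|)$, applied with $b=thS_n/\sqrt n$ and integrated over $t$.
\end{proof}

\paragraph{The main theorem.}
Let $0\le h_n\le H_n\le\infty$ with $h_n$ finite, and put $\mathcal H_n=[h_n,H_n]\cap[0,\infty)$. Consider three conditions:
\begin{itemize}
\item[(C1)] for every $t>0$, the function $x\mapsto\sqrt n\,\PP\big(|Y-x|\le t/(h_n\sqrt n)\big)$ tends to zero in Lebesgue measure on bounded subsets of $N$;
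\item[(C2)] $\PP(Y=m)=0$, or $H_n=o(\sqrt n)$;
\item[(C3)] $\liminf h_n>0$, or $\int\sqrt{F(1-F)}\,dx<\infty$.
\end{itemize}
For random elements $U,V$ of $L^1(K)$, let $d_K(U,V)$ be the bounded Lipschitz distance between their laws. This is the supremum of $|\EE\Phi(U)-\EE\Phi(V)|$ over all $1$-Lipschitz maps $\Phi:L^1(K)\to[0,1]$.

\begin{theorem}[Functional Central Limit Theorem for an Arbitrary Distribution]\label{thm:main}
Assume $0<\Var(Y)<\infty$. Each of the following statements holds for all compact $K\subset(-1,1)$ if and only if (C1) and (C2) hold:
\begin{itemize}
\item[(a)] $\sup_{h\in\mathcal H_n}\|X_n(\cdot,h)-L_n(\cdot,h)\|_K\to0$ in probability;
\item[(b)] $\sup_{h\in\mathcal H_n}\|X_n(\cdot,h)-X(\cdot,h)\|_K\to0$ in probability, in the construction \eqref{eq:as};
\item[(c)] $\sup_{h\in\mathcal H_n}d_K\big(X_n(\cdot,h),X(\cdot,h)\big)\to0$.
\end{itemize}
Moreover, $\sup_{h\in\mathcal H_n}\|X_n(\cdot,h)\|_{(-1,1)}=O_p(1)$ if and only if (C3) holds. Under (C3), each of (a), (b), (c) with $K=(-1,1)$ is also equivalent to (C1) and (C2).
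\end{theorem}

\begin{proof}
By \eqref{eq:LX}, statements (a) and (b) are equivalent for compact $K$. Clearly (b) implies (c).

\emph{Step 1: (C1) and (C2) imply (a).} Choose a weight $w\ge\one_K$. It suffices to prove convergence along a further subsequence of any given subsequence. By (C1) and a diagonal argument, we may therefore assume that $\Lambda_n(x,t)\to0$ for all $t$ and almost all $x\in N$.

For $h\le\kappa$, the integrand of $T_n(h)$ is bounded by $(1+\kappa)M\one_{I_\eta}$ for a fixed $\eta$. Theorem~\ref{thm:line} and dominated convergence give $\sup_{h_n\le h\le\kappa}T_n(h)\to0$ on $\Omega_0$, where an empty supremum is zero. By Proposition~\ref{prop:rem}, $\|R_n\|_K\to0$ uniformly on this range.

By (C2), $\Delta_n(h)\to0$ uniformly on $\mathcal H_n$. Proposition~\ref{prop:large} then gives
\begin{equation}\label{eq:big}
\limsup_n\sup_{h\in\mathcal H_n,\ h\ge\kappa}\|R_n\|_{(-1,1)}
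\le4M\big\{\kappa^{-1}+\PP(0<|Y-m|\le3/\kappa)\big\}.
\end{equation}
Letting $\kappa\to\infty$ proves (a).

\emph{Step 2: (c) implies (C1).} Condition (C1) is automatic along subsequences on which $h_n$ is bounded away from zero. So we may assume $h_n\to0$. Fix $\eta\in(0,1/2)$ and a weight $w$ equal to one on $[-1+\eta,1-\eta]$, and let $K$ be its support. The functional
\[
\Phi_n(u)=\int_{N_{h_n}^c}w\,|u|\,dz
\]
is $1$-Lipschitz on $L^1(K)$. By \eqref{eq:cv}, \eqref{eq:LX} and \eqref{eq:out}, almost surely,
\[
\Phi_n(X(\cdot,h_n))\to V:=2\int_{D_+}w(Z_0(x))\,|W(x)|\,dx,
\qquad
\Phi_n(X_n(\cdot,h_n))=V+T_n(h_n)+o(1).
\]
Applying (c) to $e^{-\Phi_n}$ gives $\EE[e^{-V}(1-e^{-T_n(h_n)})]\to0$. Since $V$ is finite and $T_n\ge0$, it follows that $T_n(h_n)\to0$ in probability.

For large $n$ we have $w(Z_{h_n})=1$ on $I_\eta$. Hence
\[
\int_{N\cap I_\eta}\EE\min\{1,\theta_n(x,h_n)\}\,dx\to0 .
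\]
Along a further subsequence, $\theta_n(x,h_n)\to0$ in probability for almost every $x\in N\cap I_\eta$. For these $x$, Theorem~\ref{thm:line} gives $\Lambda_n(x,t)\to0$ for all $t$. The sets $N\cap I_\eta$ increase to $N$ as $\eta\downarrow0$, so (C1) follows.

\emph{Step 3: (c) implies (C2).} Suppose that (C2) fails. Then $|A|>0$ and, along a subsequence, there are $h_n'\in\mathcal H_n$ with $h_n'\ge c\sqrt n$ for some $c>0$. Proposition~\ref{prop:large} gives
\[
\liminf_n\|X_n(\cdot,h_n')\|_A\ge\tfrac12|S|\min(c|S|,|A|)>0\quad\text{almost surely}.
\]
Since $X$ vanishes on $A$, statement (c) fails.

\emph{Step 4: the full interval under (C3).} Fix $\kappa\ge1$ and $\rho\in(0,1/4)$, and set
\[
G_\rho=\{z:1-\rho<|z|<1\},\qquad U_h=\big\{x:\big||Z_h(x)|-1\big|\le2\rho\big\}.
\]
Since $Z_h$ decreases at rate at least $h$, we have $h|U_h|\le8\rho$ for $h>0$. For large $n$, $\|\hat Z_h-Z_h\|_\infty\le\rho$ for all $h\le\kappa$. The first equality in \eqref{eq:area} also holds for $w=\one_{G_\rho}$, and it gives
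\begin{equation}\label{eq:tail}
\|X_n\|_{G_\rho}\le\int_{U_h}|\xi_n|\,dx\le8\rho M+2\int_{U_h}|W_n|\,dx .
\end{equation}
By \eqref{eq:cv}, the same bound holds for $L_n$, and for $X$ with $W$ in place of $W_n$.

If $h\ge h_0>0$, the last term is at most $8\rho M/h_0$. Suppose instead that $\int\sqrt{F(1-F)}<\infty$, and let $2\rho\le\eta$. A point $x\in U_h\cap I_\eta$ satisfies $h|x-m|\ge\eta$. Since $I_\eta$ is bounded, such a point exists only if $h\ge c_\eta$, for a constant $c_\eta>0$. So, for all $h$,
\[
2\int_{U_h}|W_n|\,dx\le\frac{8\rho M}{c_\eta}+2\int_{I_\eta^c}|W_n|\,dx .
\]
The last integral has expectation at most $\int_{I_\eta^c}\sqrt{F(1-F)}$, which tends to zero with $\eta$. The same is true for $W$.

Choose $\eta$ and then $\rho$ small. In either case of (C3), the contribution of $G_\rho$ is then arbitrarily small in probability for large $n$, uniformly over $h_n\le h\le\kappa$. The norm of $X_n$ on $[-1+\rho,1-\rho]$ is bounded by \eqref{eq:area}. For $h\ge\kappa$, \eqref{eq:shift} gives $|X_n|\le M$. This proves boundedness in probability.

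If (C1) and (C2) also hold, Step~1 and \eqref{eq:big} now give (a) on $(-1,1)$. Statements (b) and (c) follow, because $L_n-X\to0$ uniformly in $z$ and $h\ge\kappa$. Conversely, each statement on $(-1,1)$ implies the same statement on compact subsets.

\emph{Step 5: boundedness implies (C3).} Suppose that $h_n\to0$ along a subsequence and that $\int\sqrt{F(1-F)}=\infty$. By \eqref{eq:area}, for every weight $w$,
\[
\liminf_n\|X_n(\cdot,h_n)\|_{(-1,1)}\ge V_w:=2\int w(Z_0(x))\,|W(x)|\,dx .
\]
Minkowski's inequality gives $\EE V_w^2\le\frac\pi2(\EE V_w)^2$. By the Paley--Zygmund inequality, $\PP(V_w\ge\EE V_w/2)\ge1/(2\pi)$. Since $\EE V_w\to\infty$ as $w\uparrow\one_{(-1,1)}$, the norms are not bounded in probability.
\end{proof}

\paragraph{Remark.}
For $h_n=H_n=0$, conditions (C1)--(C3) reduce to those of \citet{BK}. Because (a) and (b) are uniform in $h$, they also apply to any data-dependent level in $\mathcal H_n$. The necessity statements concern the field $X$, that is, the variance in \eqref{eq:source}. They do not exclude a normal limit with another variance, as the second example of the Introduction shows.

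\section{Parameter Geometry and Critical Levels}\label{sec:levels}

We call a range $\mathcal H_n$ \emph{valid} if (C1) and (C2) hold. The first condition involves only its lower end, and the second only its upper end.

\subsection{The Valid Range}

The field $X$ equals $\xi/h$ on $N_h$, a set whose measure is locally of order $h$ when $|N|>0$. Its natural scale in $L^p$ for small $h$ is therefore $h^{1/p-1}$. On this scale the valid range does not depend on $p$.

\begin{corollary}[All Finite Exponents]\label{cor:Lp}
Let $1\le p<\infty$ and $h_n>0$. The range $\mathcal H_n$ is valid if and only if
\[
\sup_{h\in\mathcal H_n}\min(1,h)^{1-1/p}\,\|R_n(\cdot,h)\|_{L^p(K)}\to0
\]
in probability for every compact $K\subset(-1,1)$. Moreover, for every distribution with finite positive variance, $X_n(\cdot,h)\to X(\cdot,h)$ in probability in $L^p(-1,1)$, uniformly over $h$ in compact subsets of $(0,\infty)$.
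\end{corollary}

\begin{proof}
Each of $|X_n|$, $|L_n|$ and $|X|$ is at most $M/\min(1,h)$. Both convergence statements follow from Theorem~\ref{thm:main} and the inequality $\int|u|^p\le\|u\|_\infty^{p-1}\int|u|$.

For the converse, take $w$, $K$ and $h_n\to0$ as in Step~2. By \eqref{eq:cv} and \eqref{eq:loc}, $|N_h\cap K|\le Ch$. By \eqref{eq:in} and H\"older's inequality,
\[
T_n(h_n)\le(Ch_n)^{1-1/p}\|R_n(\cdot,h_n)\|_{L^p(K)}\to0
\]
in probability. The end of Step~2 gives (C1). Step~3 gives (C2), since $R_n=X_n$ on $A$.
\end{proof}

For $\beta>0$, let $k=\lceil\beta\rceil-1$. Let $\mathcal C^\beta$ be the class of densities on $\mathbb R$ with finite variance whose $k$th derivative exists and is H\"older of order $\beta-k$. Let $\mathcal C^0$ be the class of continuous densities with finite variance.

\begin{corollary}[Critical Smoothing Levels]\label{cor:levels}
\leavevmode
\begin{enumerate}
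\item If $|N|=0$, then (C1) holds for every sequence $h_n\ge0$.
\item If $\mu$ has a gap and almost every point of $N$ lies in a gap, then (C1) holds if and only if $\sqrt n\,h_n\to\infty$. This covers every nonconstant integer-valued $Y$.
\item Let $\beta\ge0$. The range $\mathcal H_n$ is valid for every density in $\mathcal C^\beta$ if and only if
\[
\liminf_{n\to\infty}\,n^{\beta/(2\beta+2)}\,h_n>0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is immediate. For part 2, if $r_n\to0$, then $\Lambda_n(x,t)=0$ eventually at each point of a gap. If $r_n\ge r>0$ along a subsequence, take $t$ so that $tr$ exceeds the length of some gap. Then $\Lambda_n(x,t)\to\infty$ on that gap along the subsequence.

In part 3, (C2) is automatic, and so is sufficiency for $\beta=0$. Let $\beta>0$, and let $N'$ be the set of nonisolated zeros of $f$. By Rolle's theorem and continuity, $f,\dots,f^{(k)}$ vanish on $N'$. Taylor's formula gives $f(y)\le C\operatorname{dist}(y,N')^\beta$.

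Almost every $x\in N$ is a density point of $N'$. At such a point, $\operatorname{dist}(y,N')=o(|y-x|)$ as $y\to x$, so $\PP(|Y-x|\le r)=o(r^{1+\beta})$. The hypothesis says that $r_n^{1+\beta}=O(n^{-1/2})$. Hence (C1) holds.

Now suppose that the lower limit is zero. Choose $n_1<n_2<\cdots$ such that
\[
b_j:=n_j^{-1/(2\beta+2)}\le16^{-j},\qquad h_{n_j}\le8^{-j}b_j^\beta .
\]
Then $r_{n_j}\ge8^jb_j$. Let $\varphi$ be a smooth probability density with support in $(0,1)$, and put $s_j=2^{j+1}b_j$. Define
\[
f_j(y)=b_j^\beta\sum_{i=0}^{\lfloor1/s_j\rfloor-1}\varphi\Big(\frac{y-is_j}{b_j}\Big),
\qquad f=C\sum_{j\ge1}2^{-j}f_j,
\]
where $C$ makes $f$ a density. The bumps of $f_j$ have disjoint supports, so $\|f_j^{(l)}\|_\infty=b_j^{\beta-l}\|\varphi^{(l)}\|_\infty$ for every $l$. Thus the $f_j$ are bounded in the H\"older norm of order $\beta$, or in the uniform norm if $\beta=0$. Hence $f\in\mathcal C^\beta$.

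The support of $f_j$ has measure at most $2^{-j-1}$, and $0<F<1$ on $(0,1)$. Therefore $|N|\ge1/2$. Fix $x\in(0,1)$. For large $j$, the interval $[x,x+8^jb_j]$ contains at least $4^{j-1}$ bumps of $f_j$. Each contributes probability $C2^{-j}b_j^{1+\beta}=C2^{-j}n_j^{-1/2}$. So $\Lambda_{n_j}(x,1)\ge C2^{j-2}\to\infty$, and (C1) fails.
\end{proof}

\subsection{The Critical Level and Inference}

Let the gaps of $\mu$ have lengths $\ell_j$, and let $\tau_j$ be the value of $F$ on the $j$th gap. Let $N_*$ be the part of $N$ that lies in the support of $\mu$.

\begin{corollary}[Limit Law at the Level $n^{-1/2}$]\label{cor:window}
Suppose that $\int\sqrt{F(1-F)}<\infty$, that $h_n>0$, and that $\sqrt n\,h_n\to c\in[0,\infty)$. Then
\[
\|R_n(\cdot,h_n)\|_{(-1,1)}\xrightarrow{d}
2\sum_j\int_0^{\ell_j}\big(2|\mathbb B(\tau_j)|-cy\big)_+\,dy
+4\int_{N_*}|\mathbb B(F(x))|\,dx .
\]
\end{corollary}

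\begin{proof}
Work on $\Omega_0$ and fix $x\in N$. If $W(x)=0$, then $\theta_n(x,h_n)\to0$ by \eqref{eq:theta}. Otherwise, let $\ell(x)$ be the length of the longest $\mu$-null open interval that starts at $x$ in the direction of $-W(x)$.

For $0<\theta<2|W(x)|$, the length of $J_\theta$ tends to $(2|W(x)|-\theta)/c$. If this limit exceeds $\ell(x)$, then $\sqrt n\,\hat\mu(J_\theta)\to\infty$. If it is smaller, then $\sqrt n\,\hat\mu(J_\theta)\to0$. By \eqref{eq:imp},
\[
\theta_n(x,h_n)\to\big(2|W(x)|-c\,\ell(x)\big)_+ .
\]
On the $j$th gap, $W=\mathbb B(\tau_j)$ and $\ell(x)$ is the distance to one fixed endpoint. On $N_*$, $\ell(x)=0$ outside a countable set. Proposition~\ref{prop:rem} and dominated convergence now give the limit of $\int w|R_n|=2T_n(h_n)+o(1)$. Finally, let $w\uparrow\one_{(-1,1)}$ and use the tail bound of Step~4.
\end{proof}

The field $X$ involves the derivative $f$, which is hard to estimate for an irregular distribution. Resampling avoids this. Let stars denote quantities computed from $n$ draws with replacement from the data.

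\begin{corollary}[Bootstrap]\label{cor:boot}
Let $\mathcal H_n$ be valid and let $K\subset(-1,1)$ be compact. The distance $d_K$ between the conditional law of $\sqrt n\{\hat q^*(\cdot,h)-\hat q(\cdot,h)\}$ given the data and the law of $X(\cdot,h)$ tends to zero in probability, uniformly over $h\in\mathcal H_n$.
\end{corollary}

\begin{proof}
By the bootstrap theorem for Donsker classes \citep[Theorem~3.6.1]{VW}, $\sqrt n(\hat F^*-\hat F,\bar Y^*-\bar Y)$ converges conditionally in law, in probability, to $(W,S)$. Hence $\sqrt n(\hat F^*-F,\bar Y^*-m)$ converges unconditionally in law to $\sqrt2\,(W,S)$.

The proof of Step~1 uses only that $\hat F$ is a distribution function and that \eqref{eq:as} holds with a continuous $\mathbb B$. It therefore linearises $\sqrt n(\hat q^*-q)$ as well. Subtract the two linear representations. The remainder tends to zero in probability, and hence conditionally in probability. By the bound in \eqref{eq:LX}, the linear term is a function of $\sqrt n(\hat F^*-\hat F,\bar Y^*-\bar Y)$ that is Lipschitz uniformly in $h$. The claim follows.
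\end{proof}

\section{Illustration}\label{sec:ill}

Table~\ref{tab} lists the valid ranges in several cases. Every entry is necessary and sufficient, and follows from (C2) and Corollary~\ref{cor:levels}.

\begin{table}[ht]
\centering
\caption{Conditions for the range $[h_n,H_n]$ to be valid.}\label{tab}
\begin{tabular}{lll}
\toprule
Distribution or class (finite variance) & Lower end & Upper end\\
\midrule
Normal, Laplace & none & none\\
Bernoulli; Poisson with noninteger mean & $\sqrt n\,h_n\to\infty$ & none\\
Poisson with integer mean & $\sqrt n\,h_n\to\infty$ & $H_n=o(\sqrt n)$\\
All Lipschitz densities & $\liminf n^{1/4}h_n>0$ & none\\
All continuous densities & $\liminf h_n>0$ & none\\
All nondegenerate distributions & $\liminf h_n>0$ & $H_n=o(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{table}

The Normal and Laplace laws also satisfy (C3). For them, the Gaussian approximation holds in $L^1(-1,1)$ simultaneously for all $h\ge0$, from the sample quantiles to the sample mean.

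The law $Y=\pm1$ shows why an integral norm is needed in general. For fixed $h\in(0,1)$, the process $X_n(\cdot,h)$ is continuous, while $X(\cdot,h)$ jumps at $z=\pm h$. So the convergence in Corollary~\ref{cor:Lp} cannot be extended to $p=\infty$.

\section{Conclusion}\label{sec:concl}

For the process in $z$, any fixed amount of quadratic smoothing removes the need for a density in the central limit theorem \eqref{eq:source}. When the smoothing level varies with the sample size, Theorem~\ref{thm:main} gives the exact range of validity. The mass near the flat set determines the lower end, and an atom at the mean determines the upper end. The tails decide whether the process stays bounded in $L^1$ on the whole interval $(-1,1)$. We have not studied rates of convergence inside the valid range, or the corresponding critical levels in regression.

\end{document}
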